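# Limits of parameter selection for nonnegative $l_1$ matrix sparse decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonnegative $l_1$ sparse decomposition, a known threshold bound gives parameters beyond which all optimal factors vanish. We study the analogous threshold for a prescribed number of nonzero entries, in the rank-one decomposition of an entrywise nonnegative $n\times n$ matrix. Deciding whether this threshold is positive is $\Sigma_2^p$-hard. Unless P = NP, no valid polynomial-time bound improves on the zero threshold by a factor $n^\varepsilon$, for fixed $\varepsilon>0$, on all instances whose true threshold is zero. Both results follow from a construction in which the optimal supports evaluate a given Boolean circuit as the parameter varies.

*Keywords:* Sparse decomposition; Regularization parameter; Threshold bound; Regularization path; Computational complexity

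## 1. Introduction

Low-rank decompositions summarize a data array by a few latent factors. In co-clustering, the factors are required to be nonnegative and sparse, so that their supports identify groups of rows and columns. Papalexakis, Sidiropoulos and Bro [8] obtain such factors by adding $l_1$ penalties to the fitting error. The user must then choose regularization parameters that give groups of a useful size.

Wang, Liu, Caccetta and Zhou [14] asked how these parameters control the sparsity, and derived a threshold bound beyond which every optimal factor is zero. A natural improvement would be a smaller bound beyond which the factors have at most $s$ nonzero entries.

Several lower bounds are known for related models. Regularization paths can be exponentially long for support vector machines [3] and for the Lasso [7], and tuning the Lasso on validation data is NP-hard [10]. Sparse principal component analysis with a cardinality constraint is NP-hard [6]. So are the rank-one nonnegative approximation of a matrix with entries of both signs [4] and rank-two nonnegative matrix factorization [13]. These results do not cover the simplest case of the model in [8,14], namely a nonnegative matrix and one component. There, no negative entry or cardinality constraint is available to forbid a combination of indices, and the unpenalized problem is solved by a leading singular pair.

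In this paper, we show that the optimal supports can evaluate an arbitrary Boolean circuit even in this case (Theorem 4.1). For rank-one decompositions of nonnegative $n\times n$ matrices and each fixed $\varepsilon\in(0,1/2)$, this has the following consequences.

- As the parameter increases, the optimal factors can alternate $2^{n^c}$ times between having at most $n^\varepsilon$ and at least $n-n^\varepsilon$ nonzero entries, where $c=c(\varepsilon)>0$.
- It is $\Sigma_2^p$-hard to decide whether the threshold for $s=\lfloor n/2\rfloor$ is positive.
- It is NP-hard to distinguish the case where this threshold is zero from the case where it exceeds $n^{-\varepsilon}$ times the zero threshold. Finding an optimal support at a given parameter is strongly NP-hard.

All statements concern global optimal solutions, and uniqueness is not assumed.

We close this section with notation. We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_0$ for the number of nonzero entries, $\mathbf 1$ for the all-ones vector, and $t_+=\max\{t,0\}$. A nonnegative matrix is one with nonnegative entries. Constants in $O(\cdot)$ are absolute, while $O_d(\cdot)$ hides a fixed polynomial in $d$. The class $\Sigma_2^p$ is the second level of the polynomial hierarchy. Deciding statements $\exists j\,\forall q\ \varphi(j,q)$, where $\varphi$ is a Boolean formula in two bit strings, is complete for it [11].

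## 2. Sparsity thresholds of the rank-one matrix decomposition

For a tensor $\mathcal A$ of order $m$, the model of [8,14] with $K$ components is

$$
\min_{x^{(i,j)}\ge0}\ \Big\|\mathcal A-\sum_{j=1}^K x^{(1,j)}\circ\cdots\circ x^{(m,j)}\Big\|_F^2+\sum_{i=1}^m\lambda^{(i)}\sum_{j=1}^K\|x^{(i,j)}\|_1. \tag{2.1}
$$

We take $m=2$ and $K=1$, so our lower bounds apply to any method for the general model. Rescaling the factors as $(cx,y/c)$ preserves their supports and makes the two parameters equal. It therefore suffices to consider

$$
\min_{x,y\ge0}\ \|A-xy^\top\|_F^2+\lambda(\|x\|_1+\|y\|_1),\qquad\lambda>0. \tag{2.2}
$$

With $\sup\emptyset=0$, define

$$
\Lambda_s(A)=\sup\{\lambda>0:\ \text{some optimal solution of (2.2) has }\|x\|_0>s\}.
$$

The result of [14] bounds the zero threshold $\Lambda_0$, and hence every $\Lambda_s$. How much better can one do for $s>0$?

To answer this, we first pass to the unit sphere. For a symmetric matrix $B$, let

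$$
G^B_\gamma(x)=x^\top Bx-2\gamma\|x\|_1.
$$

Maxima of $G^B_\gamma$ are always taken over $x\ge0$ with $\|x\|=1$.

**Lemma 2.1.** *Let $B$ be symmetric of order $n$ with nonnegative off-diagonal entries. Suppose that, for some $\bar\gamma>0$, the only maximizer of $G^B_{\bar\gamma}$ is a coordinate vector $e$. Let $\kappa>0$ satisfy $\rho:=\kappa(\|B\|_F+n\bar\gamma)\le0.1$. Then $A=I+\kappa B$ is nonnegative, $\Lambda_0(A)\le2$, and the following hold.*

*(i) In any nonzero optimal solution of (2.2), $x$ and $y$ are positive multiples of the same maximizer of $G^B_\gamma$, for some $\gamma\in(0,\bar\gamma]$.*

*(ii) If $\lambda=2\kappa\gamma'$ with $0<\gamma'\le\bar\gamma/2$, then zero is not optimal, and (i) holds with $|\gamma-\gamma'|\le\rho\gamma'$.*

**Proof.** The eigenvalues of $A$ lie in $[0.9,1.1]$, so its diagonal is positive and $A$ is nonnegative. In a nonzero optimal solution, both factors are nonzero. Write $xy^\top=t\hat x\hat y^\top$ with nonnegative unit vectors $\hat x,\hat y$, and put $\zeta=(\|\hat x\|_1\|\hat y\|_1)^{1/2}\in[1,\sqrt n]$. The best rescaling balances the two $l_1$ norms, as in [8], and gives the objective value

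$$
\|A\|_F^2+t^2-2t\,\hat x^\top A\hat y+2\lambda\sqrt t\,\zeta. \tag{2.3}
$$

Comparison with the zero solution gives $2\lambda\sqrt t\le2.2t-t^2$. Hence $t\le2.2$ and $\lambda<2$.

By (2.3), the pair $(\hat x,\hat y)$ maximizes $\tilde G_\gamma(\hat x,\hat y)=\hat x^\top A\hat y-2\kappa\gamma\zeta$ for $\gamma=\lambda/(2\kappa\sqrt t)$. For any pair of nonnegative unit vectors,

$$
\begin{aligned}
&\tilde G_\gamma(\hat x,\hat y)-\tfrac12\tilde G_\gamma(\hat x,\hat x)-\tfrac12\tilde G_\gamma(\hat y,\hat y)\\
&\quad=-\tfrac12(\hat x-\hat y)^\top A(\hat x-\hat y)+\kappa\gamma\big(\|\hat x\|_1^{1/2}-\|\hat y\|_1^{1/2}\big)^2\\
&\quad\le(-0.45+\kappa\gamma n/4)\|\hat x-\hat y\|^2.
\end{aligned}
$$

Thus all maximizers have $\hat x=\hat y$ when $\gamma\le\bar\gamma$, and $\tilde G_\gamma(\hat x,\hat x)=1+\kappa G^B_\gamma(\hat x)$. In particular, $(e,e)$ is the only maximizer at $\bar\gamma$. Since it also minimizes $\zeta$, it is the only maximizer for every larger $\gamma$. This proves (i).

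In case (ii), the choice $t=1$, $\hat x=\hat y=e$ makes (2.3) at most $\|A\|_F^2-0.8$. Every optimal solution therefore has $2.2t\ge0.8$, so $\gamma=\gamma'/\sqrt t\le\bar\gamma$. Stationarity in $t$ gives $t=\hat x^\top A\hat x-\kappa\gamma\zeta$. Hence $|t-1|\le\rho$, and (ii) follows. □

## 3. A matrix with exponentially many optimal solutions

We construct a matrix $B_0$ with nonnegative off-diagonal entries whose maximizers correspond to all $z\in\{\pm1\}^d$. Their values must tie exactly over an interval of parameters, because an exponentially small perturbation will later choose among them. We start with a quartic function that has this property, and then realize it by a matrix.

Let $d$ exceed a sufficiently large absolute constant, with $d+1$ a power of 4. By [1], one can construct in polynomial time a multiset $U\subseteq\{\pm1\}^d$ of size $O(d^4)$ on which any eight coordinates are independent uniform signs. Let $\mathbb E$ denote the average over $u\in U$, and put

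$$
F_r(a)=\mathbb E\big(r-\tfrac12\|a\|^2+u^\top a\big)_+^4,\qquad a\in\mathbb R^d.
$$

Moments of sign sums are also used to distinguish flat vectors from concentrated ones in hardness proofs for matrix norms [2].

**Lemma 3.1.** *There are a number $r_0=3-\frac1{6d}+O(d^{-2})$ and a smooth function $\theta$ on $|r-r_0|\le d^{-2}$ such that $F_r$ attains its maximum $F^*(r)$ at every point $\theta(r)z$, $z\in\{\pm1\}^d$. They satisfy*

$$
\theta(r_0)=1/d,\quad\theta'=-3+O(1/d),\quad F^*=81+O(1/d),\quad(F^*)'=108+O(1/d).
$$

*Moreover, if $F_r(a)>80$, then*

$$
F^*(r)-F_r(a)\ge\frac1{2d^2}\min_z\|a-\theta(r)z\|^2. \tag{3.1}
$$

**Proof.** Let $3-1/d\le r<3$, $V=\|a\|^2$ and $X=u^\top a$. The odd moments of $X$ up to order seven vanish. Also $\mathbb EX^4=3V^2-2\sum_i a_i^4$, and $\mathbb EX^{2i}\le(2i-1)!!\,V^i$ for $i\le4$.

First let $V\ge4$. Apply $t_+\le(t+c)^2/(4c)$ with $t=3-V/2+X$ and $c=3+V/2$. This gives

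$$
F_r(a)\le\frac{\mathbb E(6+X)^8}{16(V+6)^4}\le\frac{104976+81648V+17010V^2+945V^3+\frac{105}{16}V^4}{(V+6)^4}<80.
$$

Indeed, $80(V+6)^4$ exceeds the numerator by at least $975V^3-12528V-1296>0$.

For the remaining values of $V$, dropping the positive part gives

$$
F_r(a)\le\psi_r(V)-2\sum_i(a_i^2-V/d)^2, \tag{3.2}
$$

where

$$
\psi_r(V)=r^4+2r^2(3-r)V+\big(\tfrac32r^2-6r+3-\tfrac2d\big)V^2+\tfrac12(3-r)V^3+\tfrac1{16}V^4.
$$

The coefficients of $\psi_r$ are within $O(1/d)$ of those of $81-\frac32V^2+\frac1{16}V^4$. Hence $\psi_r<80$ on $[1,4]$ and $\psi_r''\le-2$ on $[0,1]$.

For $V=O(1/d)$, we have $\psi_r'(V)=18(3-r)-3V+O(d^{-2})$. The maximizer of $\psi_r$ on $[0,1]$ is therefore $V(r)=6(3-r)+O(d^{-2})$, and implicit differentiation gives $V'(r)=-6+O(1/d)$. Define $r_0$ by $V(r_0)=1/d$, and put $\theta(r)=\sqrt{V(r)/d}$ and $F^*(r)=\psi_r(V(r))$. The stated estimates follow by differentiation.

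At $a=\theta z$ we have $|X|\le1+O(1/d)$, so (3.2) is an equality and $F_r(a)=F^*(r)$. Finally, for $V\le1$,

$$
F^*-F_r(a)\ge(V-d\theta^2)^2+2\sum_i(a_i^2-V/d)^2\ge\sum_i(a_i^2-\theta^2)^2\ge\theta^2\sum_i(|a_i|-\theta)^2.
$$

This proves (3.1). □

Eliminating $l_1$-penalized variables produces sums of squared positive parts, as in [5]. We therefore replace $t_+^4$ by such a sum. For a positive integer $p$, let $h=1/p$ and

$$
\phi(t)=h^2\sum_{\nu=0}^{5p}m_\nu(t-\nu h)_+^2,\qquad m_0=1,\quad m_\nu=12\nu\ \ (\nu\ge1).
$$

Suppose that $t=c+e\in[0,5]$, where $c\in h(\mathbb Z+\frac12)$ and $|e|\le h/2$. The formulas for sums of first, second and third powers give

$$
\phi(t)=t^4+(h^2-4e^2)\big(ce+\tfrac14e^2+\tfrac3{16}h^2\big). \tag{3.3}
$$

For $t>5$, the right side is the untruncated sum and is an upper bound. Hence, for all real $t$,

$$
\phi(t)\le t_+^4+h^3(1+t_+). \tag{3.4}
$$

We take $p$ to be a multiple of $d$ whose size is a sufficiently large fixed polynomial in $d$, and we require that

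$$
R_0:=r_0-\tfrac1{2d}\quad\text{has distance at least }h/10\text{ from }h\mathbb Z. \tag{3.5}
$$

Since $dR_0=3d-\frac23+O(1/d)$, one of any two consecutive multiples of $d$ satisfies (3.5) even with $h/8$. We can find a suitable $p$ by approximating $r_0$ by bisection. Put

$$
\omega=h/d^2,\qquad\mathcal I=[r_0-3\omega,r_0+3\omega],\qquad\mathcal I'=[r_0-\omega,r_0+\omega].
$$

Let $w_0,\dots,w_d$ be the orthonormal columns of the normalized Sylvester–Hadamard matrix. Their entries are the rationals $\pm1/\sqrt{d+1}$, and $w_0=\mathbf 1/\sqrt{d+1}$. For each $u\in U$ and $0\le\nu\le5p$, let the matrix $C$ contain $m_\nu p^{22}$ copies of the row

$$
(p^4-\nu h)w_0^\top+p^2\sum_{i=1}^du_iw_i^\top.
$$

All entries of $C$ are positive. Define

$$
B_0=\begin{pmatrix}0&C^\top\\C&-MI\end{pmatrix},\qquad M=|U|p^{16},\qquad v(r)=h^8\max G^{B_0}_{p^4-r}.
$$

The order $n_0\ge p^{22}$ of $B_0$ is polynomial in $d$.

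Let $\gamma=p^4-r$. For a nonnegative unit vector $x=(g,f)$ with $0\ne g\in\mathbb R^{d+1}$, define $\alpha>0$, $a\in\mathbb R^d$, $\eta\ge0$ and $R$ by

$$
g=\alpha\Big(w_0+h^2\sum_{i=1}^d a_iw_i\Big),\qquad\|f\|=\frac{\alpha h^4\eta}{\sqrt{|U|}},\qquad R=p^4-\frac\gamma\alpha. \tag{3.6}
$$

**Lemma 3.2.** *There are continuous functions $\hat\theta(r)=\theta(r)+O_d(h^{3/2})$ and $\hat\alpha(r)=1+O_d(h^4)$ on $\mathcal I$ such that the following hold for $r\in\mathcal I$ and $\gamma=p^4-r$.*

*(i) We have $v(r)=F^*(r)+O_d(h^3)$. For every $z\in\{\pm1\}^d$, some maximizer of $G^{B_0}_\gamma$ has $\alpha=\hat\alpha(r)$ and $a=\hat\theta(r)z$.*

*(ii) If $h^8G^{B_0}_\gamma(x)\ge v(r)-\sigma$ with $0\le\sigma\le h^3$, then $g\ne0$, $R=3+O(1/d)$ and, for some $z$,*

$$
|\alpha-\hat\alpha(r)|+\|a-\hat\theta(r)z\|=O_d(\sqrt\sigma).
$$

**Proof.** Since $\|x\|=1$, both $\alpha$ and $R$ are functions of $(a,\eta)$:

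$$
\alpha=\big(1+h^4\|a\|^2+h^8\eta^2/|U|\big)^{-1/2},\qquad R=r-\gamma(\alpha^{-1}-1). \tag{3.7}
$$

The entries of $Cg-\gamma\mathbf 1$ are $\alpha(R+u^\top a-\nu h)$. Hence

$$
\|(Cg-\gamma\mathbf 1)_+\|^2=\alpha^2p^{24}|U|S,\qquad\text{where }S=\mathbb E\,\phi(R+u^\top a).
$$

Also $\|g\|_1=\alpha\sqrt{d+1}$. The Cauchy–Schwarz inequality gives

$$
h^8G^{B_0}_\gamma(x)\le J(a,\eta):=\alpha^2(2\eta\sqrt S-\eta^2)-2\gamma h^8\alpha\sqrt{d+1}, \tag{3.8}
$$

with equality when $f$ is a nonnegative multiple of $(Cg-\gamma\mathbf 1)_+$. We compare $J$ with

$$
J^0(a,\eta)=2\eta\sqrt{F_r(a)}-\eta^2,
$$

which attains its maximum $F^*(r)$ at the points $o_z(r)=(\theta(r)z,\sqrt{F^*(r)})$.

*Step 1: location of nearly optimal points.* Suppose that $h^8G^{B_0}_\gamma(x)\ge80.5$. Then $g\ne0$, $S\ge80.5$ and $\eta<2\sqrt S$. From $\|g\|\le\|g\|_1$ we get $h^4\|a\|^2\le d$, so (3.7) gives $R\le3-\|a\|^2/(3\sqrt{d+1})$. On the other hand, $S>0$ requires $R+\sqrt d\,\|a\|>0$. Therefore $\|a\|=O(d)$, and then $S,\eta=O_d(1)$. Expanding (3.7), we obtain

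$$
\alpha=1+O_d(h^4),\qquad R=r-\tfrac12\|a\|^2+O_d(h^4). \tag{3.9}
$$

By (3.4), $S\le F_r(a)+O_d(h^3)$. Hence $F_r(a)>80$ and $J\le J^0+O_d(h^3)$.

The difference $F^*-J^0=(F^*-F_r)+(\eta-\sqrt{F_r})^2$ is at least $F^*-F_r$. It is also at least $\frac12(\eta-\sqrt{F^*})^2$, because $F^*-F_r\ge(\sqrt{F^*}-\sqrt{F_r})^2$. With (3.1), this gives

$$
F^*(r)-J^0(a,\eta)\ge\frac1{4d^2}\min_z\|(a,\eta)-o_z(r)\|^2\qquad\text{if }F_r(a)>80. \tag{3.10}
$$

Let $\mathcal B_z$ be the closed ball of radius $h/d$ around $o_z(r_0)$. For $r\in\mathcal I$, we have $\|o_z(r)-o_z(r_0)\|=O(\sqrt d\,\omega)\le h/(2d)$. Consequently, if $h^8G^{B_0}_\gamma(x)\ge F^*(r)-O_d(h^3)$, then $(a,\eta)$ is within $O_d(h^{3/2})$ of some $o_z(r)$ and lies in $\mathcal B_z$.

*Step 2: exact symmetry.* On $\mathcal B_z$,

$$
R+u^\top a=R_0+u^\top z/d+O(h/\sqrt d),\qquad u^\top z/d\in h\mathbb Z\cap[-1,1].
$$

Let $c_0$ be the midpoint of the interval of the grid $h\mathbb Z$ that contains $R_0$. By (3.5), the number $R+u^\top a$ stays inside the grid interval with midpoint $c_0+u^\top z/d$ throughout $\mathcal B_z$.

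By (3.3), $\phi(R+u^\top a)$ is then a fixed polynomial of total degree at most four in $R+u^\top a$ and $u^\top z$. Its average over $U$ equals its average over the whole cube. Thus $J$ is smooth on $\mathcal B_z$, and every signed permutation of coordinates that takes $z$ to $z'$ carries $J|_{\mathcal B_z}$ to $J|_{\mathcal B_{z'}}$.

*Step 3: strong concavity.* On $\mathcal B_z$, the error terms in (3.9) have first and second derivatives of size $O_d(h^4)$. The last term of (3.3) and its first two derivatives in $e$ have sizes $O(h^3)$, $O(h^2)$ and $O(h)$. Therefore

$$
J-J^0=O_d(h^3),\qquad\nabla^2J-\nabla^2J^0=O_d(h)\qquad\text{on }\mathcal B_z.
$$

By (3.10), $\nabla^2J^0\preceq-I/(2d^2)$ at $o_z(r)$. The third derivatives of $J^0$ on $\mathcal B_z$ are $O_d(1)$. Hence $\nabla^2J\preceq-I/(4d^2)$ on $\mathcal B_z$.

It follows that $J$ has a unique maximizer on $\mathcal B_z$, which depends continuously on $r$. By Step 2, it has the form $(\hat\theta z,\hat\eta)$, and $\hat\theta$, $\hat\eta$ and the maximum value do not depend on $z$. This value is $F^*(r)+O_d(h^3)$.

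Every point of $\mathcal B_z$ has $g>0$ and $S>0$, so it comes from a feasible $x$ with equality in (3.8). By Step 1, these maxima are global and $\hat\theta=\theta+O_d(h^{3/2})$. Defining $\hat\alpha$ by (3.7) proves (i). A point as in (ii) lies in some $\mathcal B_z$ by Step 1. Strong concavity places it within $d\sqrt{8\sigma}$ of $(\hat\theta z,\hat\eta)$, which proves (ii). □

## 4. Sparsity analysis along the regularization path

Let $\Phi$ be a circuit of NAND gates with $L$ wires, counting inputs and gate outputs. Its input consists of an integer $j\in\{0,\dots,2^b-1\}$ written in binary and a bit string $q$. We allow $b=0$, and we allow $q$ to be empty.

The circuit has $k$ outputs. Each is one of the wires, and repetitions are allowed. Let $\Phi(j,q)\subseteq\{1,\dots,k\}$ be the set of outputs equal to 1. Let $\mathcal M_j$ consist of the sets of smallest cardinality among the $\Phi(j,q)$ as $q$ varies. For a factor $x$, put $Z(x)=\{l\le k:x_l>0\}$.

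In the next theorem, the parameter selects $j$ and the optimization selects $q$. A single real parameter is also used to enumerate bit strings in [10,12].

**Theorem 4.1.** *From $\Phi$ one can construct, in time polynomial in $L+k$, a symmetric nonnegative rational matrix $A$ of order $k+n_1$ with $\Lambda_0(A)\le2$. The number $n_1$ depends only on $L$ and is polynomially bounded in $L$. Problem (2.2) has the following properties.*

*(i) For every $\lambda>0$ and every optimal solution, $x$ and $y$ have the same support, and $Z(x)$ is empty or belongs to some $\mathcal M_j$.*

*(ii) There are $0<\lambda_0<\dots<\lambda_{2^b-1}$ such that every optimal solution at $\lambda_j$ has $Z(x)\in\mathcal M_j$.*

*(iii) If $b=0$, the construction also returns $\lambda_0$. This number and the entries of $A$ have a common denominator bounded by a polynomial in $L+k$.*

**Proof.** Take the smallest $d>L$ allowed in Section 3. In this proof, $O_*(\cdot)$ hides a fixed polynomial in $L$, $k$ and $2^b$.

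*Step 1: encoding the circuit.* Give wire $i$ the value $\beta_i=(1+z_i)/2$. To a gate with inputs $\beta,\beta'$ and output $\beta''$, assign the standard quadratic penalty [9]

$$
\beta\beta'+(1-\beta'')(3-2\beta-2\beta').
$$

It is 0 if the gate is evaluated correctly and at least 1 otherwise. Let $\Pi(z)$ be the sum of these penalties. Let $j(z)$ be the integer input and $\operatorname{out}(z)$ the output set encoded by $z$. Put

$$
T_\tau(z)=-(k+1)\big[\Pi(z)+(j(z)-\tau)^2\big]-|\operatorname{out}(z)|.
$$

We use the spare coordinate $z_d$ to homogenize. When $z_d=1$, the quantity $4T_\tau(z)$ equals $Q(z)+\tau\ell(z)$ up to a term independent of $z$, where $Q$ is a quadratic form and $\ell$ is a linear form, both with integer coefficients. Define

$$
P(a)=d^2\big[Q(a)+2^bp(da_d-1)\ell(a)\big]+2d(W+1)a_d,
$$

where $W$ is the sum of the absolute values of the coefficients of the first summand.

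For $\vartheta\in[0.9/d,1.1/d]$, call $z$ *$\vartheta$-good* if $P(\vartheta z)\ge\max_{z'}P(\vartheta z')-1$. The last term of $P$ forces every such $z$ to have $z_d=1$. For $z_d=1$,

$$
P(\vartheta z)=4d^2\vartheta^2\,T_{\tau(\vartheta)}(z)+\text{a term independent of }z,\qquad\tau(\vartheta)=2^bp(d-1/\vartheta).
$$

A $\vartheta$-good $z$ therefore maximizes $T_{\tau(\vartheta)}$ to within $1/3$. If $\Pi(z)>0$, recomputing the gates would gain at least 1. So would changing $q$ to obtain a smaller output set. Hence

$$
z\text{ is }\vartheta\text{-good}\ \Longrightarrow\ \operatorname{out}(z)\in\mathcal M_{j(z)}. \tag{4.1}
$$

In the same way, if $\tau(\vartheta)=j\in\{0,\dots,2^b-1\}$, then every $\vartheta$-good $z$ has $j(z)=j$.

By Lemmas 3.1 and 3.2, $\hat\theta(r_0+\omega)<1/d$ and $\hat\theta(r_0-\omega)>1/d+2\omega$. Thus $\tau(\hat\theta(r))$ is negative at $r_0+\omega$ and exceeds $2^b$ at $r_0-\omega$. By continuity, there are

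$$
r^{(0)}>\dots>r^{(2^b-1)}\ \text{ in }\mathcal I'\quad\text{with }\tau(\hat\theta(r^{(j)}))=j. \tag{4.2}
$$

*Step 2: the main block.* In the coordinates (3.6), $\alpha=w_0^\top g$ and $\alpha a_i=p^2w_i^\top g$. Hence $\alpha^2P(a)$ is a quadratic form in $g$. Adding $W'w_0w_0^\top$ for a suitable integer $W'=O_*(1)$ gives a symmetric nonnegative matrix $H$, with entries $O_*(1)$, such that

$$
g^\top Hg=\alpha^2(P(a)+W').
$$

Let output $l$ be wire $i(l)$. Let $D$ be the positive matrix whose $l$th row is $(p^4-3)w_0^\top+p^2d\,w_{i(l)}^\top$. Take an integer $1/\delta$ whose size is a sufficiently large fixed polynomial in $L$, $k$ and $2^b$, and set

$$
B_1=\begin{pmatrix}-\delta^{-4}I&D&0\\D^\top&\delta H&C^\top\\0&C&-MI\end{pmatrix},\qquad\bar\gamma=2p^4.
$$

Let $x=(\xi,g,f)$ maximize $G^{B_1}_\gamma$, where $0<\gamma\le\bar\gamma$. A coordinate vector in the $g$ block shows that the maximum is at least $-2\bar\gamma$. Hence $\|\xi\|=O_*(\delta^2)$. Writing $x^\circ=(g^\circ,f^\circ)=(g,f)/\|(g,f)\|$, we get

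$$
G^{B_1}_\gamma(x)\le G^{B_0}_\gamma(x^\circ)+\delta(g^\circ)^\top Hg^\circ+O_*(\delta^2). \tag{4.3}
$$

For vectors with $\xi=0$, the two sides agree without the error term. Therefore

$$
\max G^{B_1}_\gamma=\max G^{B_0}_\gamma+O_*(\delta). \tag{4.4}
$$

We claim that

$$
r\in\mathcal I,\ |\gamma-(p^4-r)|\le\delta^2\ \Longrightarrow\ Z(x)=\operatorname{out}(z)\text{ for some }\hat\theta(r)\text{-good }z. \tag{4.5}
$$

Replacing $\gamma$ by $p^4-r$ changes objective values by $O_*(\delta^2)$. By (4.3) and (4.4), Lemma 3.2(ii) applies to $x^\circ$ with $\sigma=O_*(\delta)$ and provides a sign vector $z$. For any $z'$, compare $x$ with the maximizer in Lemma 3.2(i), extended by $\xi=0$. Then (4.3) gives

$$
\delta\hat\alpha^2P(\hat\theta z')\le\delta\hat\alpha^2P(\hat\theta z)+O_*(\delta^{3/2}).
$$

Thus $z$ is $\hat\theta(r)$-good.

The first-order conditions at $x$ read $B_1x-\gamma\mathbf 1\le\mu x$, with equality on the support of $x$. Here $\mu=x^\top B_1x-\gamma\|x\|_1\ge-2\bar\gamma>-\delta^{-4}$. For the first $k$ coordinates, they give

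$$
(\delta^{-4}+\mu)\xi_l=\big((Dg)_l-\gamma\big)_+.
$$

In terms of the coordinates of $x^\circ$,

$$
(Dg)_l-\gamma=\alpha(R-3+da_{i(l)})+O_*(\delta^2)=z_{i(l)}+O(1/d).
$$

Hence $\xi_l>0$ exactly when $z_{i(l)}=1$. This proves (4.5).

*Step 3: all other parameters.* We add two blocks that take over outside $\mathcal I$. Let $B_2=(c_2)$ have order 1, and let $B_3=c_3I+\bar\gamma\mathbf 1\mathbf 1^\top$ have order $n_0^2$. For $\gamma=p^4-r\in(0,\bar\gamma]$, the functions $v_i(r)=h^8\max G^{B_i}_\gamma$ are

$$
v_2(r)=h^8(c_2-2\gamma),\qquad v_3(r)=h^8(c_3+\bar\gamma n_0^2-2\gamma n_0).
$$

The second formula holds because $\bar\gamma t^2-2\gamma t$ increases for $t\ge1$. Approximating $r_0$ to inverse-polynomial accuracy, we compute integers $c_2,c_3$ with

$$
|(v_2-F^*)(r_0-2\omega)|\le\omega,\qquad|(v_3-F^*)(r_0+2\omega)|\le\omega.
$$

The function $v$ is a maximum of affine functions with slopes in $[2h^8,2h^8\sqrt{n_0}]$. Hence $v-v_2$ is nondecreasing and $v-v_3$ is nonincreasing.

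On $\mathcal I$, we have $v=F^*+O_d(h^3)$ and $100\le(F^*)'\le110$. The slope of $v_2$ is less than 1, and that of $v_3$ exceeds 200. Evaluating at $r_0\pm\omega$ and $r_0\pm3\omega$, and using monotonicity, we obtain

$$
v>\max\{v_2,v_3\}+\omega\ \text{ on }\mathcal I',\qquad v<\max\{v_2,v_3\}-\omega\ \text{ outside }\mathcal I. \tag{4.6}
$$

To the left of $\mathcal I$, the same argument gives $v_3<v<v_2-\omega$.

Let $B$ be block diagonal with blocks $B_1,B_2,B_3$. Write a feasible vector as $\sum_i t_ix^{i}$, where $x^{i}$ is a nonnegative unit vector in block $i$, $t_i\ge0$ and $\sum_i t_i^2=1$. Its value is

$$
\sum_it_i^2G^{B_i}_\gamma(x^{i})-2\gamma\sum_i(t_i-t_i^2)\|x^{i}\|_1.
$$

Every maximizer of $G^B_\gamma$ therefore lies in a single block of largest value. By (4.4) and (4.6), that block can be $B_1$ only if $p^4-\gamma\in\mathcal I$. It must be $B_1$ if $p^4-\gamma$ is within $\delta^2$ of $\mathcal I'$. At $\gamma=\bar\gamma$, it is $B_2$.

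*Step 4: the data matrix.* Apply Lemma 2.1 to $B$ with $\kappa=\delta^7$. Then $\rho=O_*(\delta^3)$, so $\rho\le0.1$ and $\rho\bar\gamma\le\delta^2$. Let $A=I+\kappa B$.

Assertion (i) follows from Lemma 2.1(i), Step 3, (4.5) and (4.1). For (ii), take $\lambda_j=2\kappa(p^4-r^{(j)})$, and use Lemma 2.1(ii) and (4.2) as well.

If $b=0$, then $j(z)=0$ for all $z$, so any point of $\mathcal I'$ can serve as $r^{(0)}$. We compute one that is an integer multiple of $\omega$. All denominators then divide a fixed power of $(d+1)p/\delta$, which proves (iii). Finally, $n_1=n_0+1+n_0^2$, and the entries of $A$ have polynomial bit length because $b\le L$. □

We now apply Theorem 4.1 to particular circuits.

**Theorem 4.2.** *Fix $\varepsilon\in(0,1/2)$, and consider (2.2) for nonnegative rational $n\times n$ matrices. Call a solution sparse if each factor has at most $n^\varepsilon$ nonzero entries, and dense if each has at least $n-n^\varepsilon$.*

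*(i) There is $c>0$ such that, for infinitely many $n$, some matrix admits an increasing sequence of at least $2^{n^c}$ parameters at which the optimal solutions are alternately all sparse and all dense.*

*(ii) It is $\Sigma_2^p$-hard to distinguish matrices for which all optimal solutions are dense at some parameter from matrices for which all optimal solutions are sparse at every parameter. In particular, deciding whether $\Lambda_{\lfloor n/2\rfloor}(A)>0$ is $\Sigma_2^p$-hard.*

**Proof.** Take $k=\lceil n_1^{1/\varepsilon}\rceil$. Then $n_1\le n^\varepsilon$, and $n$ is polynomially bounded in $L$.

For (i), let $q$ be empty and let all outputs equal the last bit of $j$. Here $L=b$, and Theorem 4.1(ii) gives $2^b$ parameters as required.

For (ii), let all outputs equal $\varphi(j,q)$. If $\exists j\,\forall q\ \varphi(j,q)$ is true, then $\mathcal M_j=\{\{1,\dots,k\}\}$ for some $j$, and all optimal solutions at $\lambda_j$ are dense. Otherwise $\mathcal M_j=\{\emptyset\}$ for every $j$, and all optimal solutions are sparse by Theorem 4.1(i). □

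Consequently, no polynomial-time algorithm approximates $\Lambda_{\lfloor n/2\rfloor}$ within any finite factor, even with an NP oracle, unless the polynomial hierarchy collapses. The last theorem measures the possible improvement over the zero threshold.

**Theorem 4.3.** *Fix $\varepsilon\in(0,1/2)$. Given a nonnegative rational $n\times n$ matrix $A$ and a rational $\lambda^*>n^{-\varepsilon}\Lambda_0(A)$, it is NP-hard to distinguish the following cases, even when all numerators and denominators are polynomially bounded in $n$.*

*(a) For every $\lambda>0$, every optimal solution of (2.2) has $\|x\|_0\le\varepsilon n$.*

*(b) At $\lambda^*$, every optimal solution of (2.2) has $\|x\|_0\ge(1-\varepsilon)n$.*

*Hence, unless P = NP, no polynomial-time computable bound $\bar\Lambda(A)\ge\Lambda_{\lfloor n/2\rfloor}(A)$, valid for all nonnegative $A$, satisfies $\bar\Lambda(A)\le n^{-\varepsilon}\Lambda_0(A)$ whenever $\Lambda_{\lfloor n/2\rfloor}(A)=0$.*

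**Proof.** Given a formula $\varphi(q)$, apply Theorem 4.1 with $b=0$ and $k=\lceil n_1/\varepsilon\rceil$ outputs equal to $\neg\varphi(q)$. Call the resulting matrix $A'$, and let $N$ be the common denominator in part (iii). If $\varphi$ is satisfiable, then $A'$ satisfies (a). Otherwise it satisfies (b) at $\lambda_0\ge1/N$.

Form $A$ by repeating each row and column of $A'$ exactly $t$ times, where $t=\lceil(2N)^{1/\varepsilon}\rceil+1$. A nonzero optimal solution satisfies $x=(Ay-\frac\lambda2\mathbf 1)_+/\|y\|^2$ and the corresponding equation for $y$. Both factors are therefore constant on repeated indices. On such vectors, the objective for $(A,t\lambda)$ is $t^2$ times the objective for $(A',\lambda)$.

Thus (a) and (b) are preserved with $\lambda^*=t\lambda_0$. Since $\Lambda_0(A)\le2t$ and $n\ge t$,

$$
n^{-\varepsilon}\Lambda_0(A)<t/N\le\lambda^*.
$$

A bound $\bar\Lambda$ as in the statement would be smaller than $\lambda^*$ in case (a) and at least $\lambda^*$ in case (b). It would therefore decide satisfiability. □

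In particular, finding the support of an optimal solution of (2.2) is strongly NP-hard for nonnegative data.

These are worst-case results, and the polynomials in the construction have high degree. Theorem 4.2 uses entries of polynomial bit length, whereas Theorem 4.3 needs only logarithmic bit length. We have not treated each fixed $K\ge2$ or $m\ge3$ in (2.1) separately, and we do not claim membership in $\Sigma_2^p$.
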